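\documentclass{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\reals}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lpca}{L_{\mathrm{PCA}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{Three Outliers Can Make Fast Median Subspace Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fast Median Subspace (FMS) algorithm fits a subspace by iteratively reweighted least squares (IRLS). One iteration costs as much as PCA, and few iterations are needed in experiments. This work proves that exponentially many can be needed, even when the energy is benign. We construct $O(D)$ points in $\reals^D$, with coordinates of polynomial bit length, of which all but three lie on a hyperplane and are well spread in it. The energy has no other stationary point within $89^\circ$ of this hyperplane. Nevertheless, FMS with PCA initialization stays about $7^\circ$ away from it for $2^{D/2-3}$ iterations. The same data give an exponential lower bound for classical IRLS in least absolute deviations regression, which is a convex problem. We also show that the worst-case iteration count is polynomial, and no better, in the reciprocal of the regularization parameter. Finally, we give each point its own regularization parameter. On any $N$ points, the modified algorithm finds an approximately stationary $d$-dimensional subspace with a number of iterations that is nearly linear in $d$, nearly logarithmic in $N$, and independent of everything else about the data.
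\end{abstract}
\end{frontmatter}

\section{Introduction}

Robust subspace recovery (RSR) seeks a $d$-dimensional subspace of $\reals^D$ that contains the inliers of a corrupted data set. Principal component analysis (PCA) is cheap, but one outlier can bias it. Lerman and Maunu~\cite{LM} proposed the Fast Median Subspace (FMS) algorithm to obtain robustness at a comparable price. It aims to minimize the sum of the distances from the $N$ data points to the subspace. Each iteration runs PCA with the weights $1/\max(\dist(x_i,L),\delta)$, where $L$ is the current subspace and $\delta$ is a tiny regularization parameter. The cost of $T$ iterations is $O(TNDd)$.

Whether FMS is fast therefore depends on $T$. In experiments $T$ behaves like a small constant. The global bound in~\cite{LM}, which concerns special random models, is of order $1/\delta$, and the default value of $\delta$ is $10^{-20}$. The same gap exists for iteratively reweighted least squares (IRLS) in least absolute deviations regression.

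There is a natural reason to expect $\log(1/\delta)$ in place of $1/\delta$. IRLS slows down when the fit passes through an outlier, which then receives the weight $1/\delta$. If the inliers pull harder than the outlier can resist, its residual should grow geometrically. We show that this reasoning already fails for two outliers. They can take turns holding the subspace in place, and they can do so for exponentially many iterations.

\subsection{Previous Works}

IRLS goes back to Weiszfeld~\cite{Weiszfeld} for the geometric median and to Schlossmacher~\cite{Schlossmacher} for regression. Without regularization, it can be trapped when a residual becomes exactly zero; see Kuhn~\cite{Kuhn} and Straszak and Vishnoi~\cite{SV}. A positive $\delta$ is the usual remedy. For convex problems, Beck~\cite{Beck} proved a rate that deteriorates polynomially as the regularization vanishes. Linear rates are known under null space conditions when the regularization is lowered adaptively~\cite{DDFG,KMS,PKV}, and one such rule can fail~\cite{ABH}. Bounds for general convex instances are known for damped or otherwise modified reweighting schemes~\cite{SV,EV,JLS}. We know of no earlier superpolynomial lower bound for regularized $\ell_1$ IRLS at constant accuracy.

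For subspaces, global minimization of the energy is NP-hard~\cite{CW}. When the inliers dominate the outliers, the subspace can be recovered by a convex relaxation~\cite{LMTZ} or by geodesic gradient descent~\cite{MZL}. Neumayer et al.~\cite{NNSS} study the convergence of a related iteration. The closest guarantee for FMS is due to Lerman, Li, Maunu and Zhang~\cite{LLMZ}. Under deterministic conditions on the data, they prove global linear convergence when $\delta$ follows a quantile of the current distances. Their result for fixed $\delta$ also requires $\delta$ to be set by such a quantile. It thus leaves open how the original algorithm behaves.

Our lower bound is in the tradition of those for the simplex method~\cite{KM} and for $k$-means~\cite{Vattani}. Like them, it uses a chain of gadgets, each of which doubles the activity of its neighbor. Gradient descent can be delayed exponentially by a chain of saddle points~\cite{Du}. In our example the iterates are far from every stationary point.

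Our upper bounds use known tools. The comparison of orthogonal and vertical residuals goes back to Sp\"ath and Watson~\cite{SW}. Lemma~\ref{lem:lewis} is a ridge version of Lewis weights~\cite{Lewis} and of the iteration of Cohen and Peng~\cite{CP}. Related scores are used for sampling in~\cite{VX,CMM,WY}, and Lewis weights replace $N$ by $d$ in the iteration counts for regression in~\cite{JLS}.

\subsection{This Work}

We treat the default power $p=1$ of FMS and prove the following.
\begin{enumerate}
\item FMS can need $2^{\Omega(N)}$ iterations to improve noticeably on PCA. This happens with three outliers and well-spread inliers, and it persists under small errors in every iteration.
\item The same holds for IRLS in least absolute deviations regression.
\item The worst-case number of iterations is $(1/\delta)^{\Theta(1)}$, where $\delta$ is measured relative to the initial energy. The lower bound already holds in $\reals^4$.
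\item With a suitable regularization parameter for each point, $O((d\eps^{-3}+\log\log N)\log N)$ weighted PCA computations reach an $\eps$-stationary subspace on every data set. This is enough to approximately recover the subspace in our examples.
\end{enumerate}

\subsection{Structure of The Paper}

The energy and the algorithms are described in \S\ref{sec:alg}. The theorems are stated and discussed in \S\ref{sec:theory} and proved in \S\ref{sec:proof}. Open questions appear in \S\ref{sec:conc}.

\section{The FMS Algorithm}\label{sec:alg}

We fix notation in \S\ref{sec:not} and define the energy in \S\ref{sec:min}. We then recall FMS in \S\ref{sec:fms} and modify it in \S\ref{sec:mod}.

\subsection{Notation}\label{sec:not}

The data set is $\cX=\{x_i\}_{i=1}^N\subset\reals^D$, with $N\ge4$ and repetitions allowed. We write $G(D,d)$ for the set of linear $d$-subspaces, $\theta(L,L')$ for the largest principal angle, and $\Lpca$ for the PCA $d$-subspace. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a positive semidefinite matrix $M$, a best rank-$d$ approximation is denoted by $[M]_d$.

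Given $L^*\in G(D,d)$, the inliers are the points on $L^*$ and the outliers are the remaining points. The permeance of the inliers~\cite{LMTZ} and the mass of the outliers are
\[
\cP=\min_{u\in L^*,\,\|u\|=1}\ \sum_{x_i\in L^*}|\langle u,x_i\rangle|,
\qquad
\cW=\sum_{x_i\notin L^*}\|x_i\|.
\]
Averaging over $u$ shows that $\cP\le d^{-1/2}\sum_i\|x_i\|$.

\subsection{The Underlying Minimization Problem}\label{sec:min}

The energy is $F(L)=\sum_i\dist(x_i,L)$. For positive parameters $\delta=(\delta_1,\dots,\delta_N)$, its regularization is
\begin{equation}\label{eq:Fdelta}
F_\delta(L)=\sum_{i=1}^N\ \min_{r_i\ge\delta_i}\ \frac12\Big(\frac{\dist^2(x_i,L)}{r_i}+r_i\Big).
\end{equation}
The minimum is attained at $r_i=\max(\dist(x_i,L),\delta_i)$, and
\begin{equation}\label{eq:sandwich}
\max\Big(F,\ \frac12\sum_i\delta_i\Big)\le F_\delta\le F+\frac12\sum_i\delta_i.
\end{equation}
A scalar $\delta$ means that all the $\delta_i$ are equal, which gives the energy of~\cite{LM}.

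We call $L$ \emph{$\eps$-stationary} if
\begin{equation}\label{eq:stat}
F(L')\ge(\cos\theta(L,L')-\eps)\,F(L)\qquad\text{for all }L'\in G(D,d).
\end{equation}
For $\eps=0$, this is equivalent to ordinary stationarity, that is, to all directional derivatives of $F$ at $L$ being nonnegative. One implication holds because $\cos\theta=1-O(\theta^2)$. The other follows from~\eqref{eq:chart} below.

\subsection{The FMS and IRLS Iterations}\label{sec:fms}

Let $\Phi_\delta(L)$ be the span of $d$ top eigenvectors of
\[
\sum_i\frac{x_ix_i^T}{\max(\dist(x_i,L),\delta_i)}.
\]
FMS starts from $L_0=\Lpca$ and sets $L_{k+1}=\Phi_\delta(L_k)$ with a scalar $\delta$. By~\eqref{eq:Fdelta}, the energy $F_\delta$ never increases. We run the iteration without a stopping rule. In our lower bounds, the scalar parameter may take a different value $\delta^{(k)}$ at each iteration.

For regression, write $x_i=(y_i,a_i)\in\reals\times\reals^{D-1}$ and $f_i(\beta)=y_i-\langle a_i,\beta\rangle$. IRLS for the objective $\sum_i|f_i(\beta)|$ starts from the least squares solution $\beta_0$ and sets
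\begin{equation}\label{eq:irls}
\beta_{k+1}=\argmin_\beta\sum_i\frac{f_i(\beta)^2}{\max(|f_i(\beta_k)|,\delta^{(k)})}.
\end{equation}

\subsection{Pointwise Regularization and Its Complexity}\label{sec:mod}

Algorithm~\ref{alg} runs in stages, each of which halves the energy or terminates. A stage divides a regularization budget among the points. The share of a point bounds how far it can be from any subspace of comparable energy.

\begin{algorithm}[ht]
\caption{FMS with pointwise regularization}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\cX$, dimension $d$, accuracy $\eps\in(0,1]$
\STATE $L\gets\Lpca$
\LOOP
\STATE $\lambda\gets F(L)$; {\bfseries return} $L$ if $\lambda=0$
\STATE $\sigma_i\gets1$ for all $i$
\FOR{$\lceil\log_2\log_2N\rceil$ rounds}
\STATE $S\gets[\sum_ix_ix_i^T/\sigma_i]_d+\lambda^2I$
\STATE $\sigma_i\gets\max\big(1/N,\,(x_i^TS^{-1}x_i)^{1/2}\big)$ for all $i$
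\ENDFOR
\STATE $\delta_i\gets\eps\lambda\sigma_i/\sum_j\sigma_j$ for all $i$
\WHILE{$F(L)>\lambda/2$}
\STATE {\bfseries return} $L$ if $F_\delta(L)-F_\delta(\Phi_\delta(L))<\eps^3\lambda/(1000(d+3))$
\STATE $L\gets\Phi_\delta(L)$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The matrix $S$ is a rank-$d$ update of a multiple of the identity. Each pass through either inner loop therefore costs one rank-$d$ weighted PCA and $O(NDd)$ further operations, as an FMS iteration does. Our upper bounds treat the PCA computations as exact.

\section{Theoretical Results}\label{sec:theory}

The main lower bound is in \S\ref{sec:main}. The dependence on $\delta$ is studied in \S\ref{sec:delta}, and Algorithm~\ref{alg} is analyzed in \S\ref{sec:pos}. Constants in $O(\cdot)$ are absolute.

\subsection{An Exponential Lower Bound}\label{sec:main}

\begin{theorem}[Exponentially Many Iterations]\label{thm:exp}
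Let $n$ be sufficiently large, $T=2^n$, $D=2n+6$ and $d=D-1$. There are $B=2^{O(D^3)}$, a hyperplane $L^*\subset\reals^D$ and $N=O(D)$ points with integer coordinates bounded by $B$, such that the following holds for every sequence $\delta^{(k)}\in(0,1]$.
\begin{enumerate}
\item[(i)] There are exactly three outliers, and
\[
\cP\ge\frac1{8\sqrt d}\sum_i\|x_i\|,\qquad
\cW\le\frac{\cP}{100\sqrt d},\qquad
F(\Lpca)\le0.6\,\cP.
\]
\item[(ii)] We have $\theta(\Lpca,L^*)=\arctan(1/8)$. For all $k\le T$, the FMS iterate $L_k$ is uniquely defined and satisfies
\[
\theta(L_k,\Lpca)\le1/T,\qquad F(L_k)\ge200\sqrt d\,F(L^*).
\]
\item[(iii)] The objective $\sum_i|f_i(\beta)|$ has a unique minimizer $\beta^*$. It fits all but three observations exactly, and $\|\beta^*\|=1/8$. For all $k\le T$, the IRLS iterate~\eqref{eq:irls} satisfies $\|\beta_k\|\le1/T$, and its objective value is at least $200\sqrt d$ times the minimum.
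\end{enumerate}
The bounds on the iterates remain valid if every iterate, including the initial one, is perturbed arbitrarily by at most $1/B$. The perturbation is measured in angle for (ii) and in norm for (iii).
\end{theorem}

The proof is given in \S\ref{sec:embed} and \S\ref{sec:osc1}. The theorem covers the default value of $\delta$. The input has $O(D^5)$ bits, so the number of iterations needed for constant accuracy is not polynomial in the input size, for either FMS or IRLS.

\subsubsection{The Energy Is Benign}

For any $d$, let $\theta=\theta(L,L^*)$. Using the principal vector of $L^*$ that belongs to $\theta$, we see that the inliers contribute at least $\cP\sin\theta$ to $F(L)$. The projectors onto $L$ and $L^*$ differ by $\sin\theta$ in norm. Hence
\begin{equation}\label{eq:sharp}
F(L)\ge\cP\sin\theta,\qquad F(L)\ge F(L^*)+(\cP-\cW)\sin\theta.
\end{equation}
In Theorem~\ref{thm:exp}, $L^*$ is thus the unique global minimizer. Along a geodesic of hyperplanes leaving $L^*$, the inlier energy equals $\sin\theta$ times a constant that is at least $\cP$. The outlier energy is $\cW$-Lipschitz. So $F$ has slope at least $\cP\cos\theta-\cW$, and no hyperplane with $0<\theta\le89^\circ$ is stationary.

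\subsubsection{Why Do the Iterates Stall?}

One outlier biases PCA so that $\Lpca$ passes through the other two, which we call pins. The inliers pull on the subspace with a force $A\gg1$, and the pins carry loads $p_+$ and $p_-$ with $p_++p_-\approx A$. One iteration multiplies the residual of each pin by its load. With constant loads, one residual would grow geometrically. Suppose instead that the loads alternate between approximately $(A,0)$ and $(0,A)$. Each residual then grows for one step and collapses in the next.

The alternation is produced by a group of inliers whose contribution to the energy is negligible. They make one coordinate of the subspace drift slowly. A second coordinate converts this drift into a slow cosine, and each further coordinate doubles the frequency, until the period is two iterations.

\subsubsection{Does Normalization Help?}

Centering and projection onto the sphere are recommended in~\cite{LM}. They do not remove the worst case. Let $R=2\max_i\|x_i\|$, and replace each $x_i$ by the four unit vectors $\pm(x_i/R,\pm\sqrt{1-\|x_i\|^2/R^2})$ in $\reals^{D+1}$. The new data set is symmetric about the origin. By induction, its weighted covariances are block diagonal, and the new coordinate has the largest eigenvalue. The FMS hyperplanes for the parameters $\delta^{(k)}/R$ are therefore $L_k\times\reals$.

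\subsection{Dependence on the Regularization Parameter}\label{sec:delta}

The coordinates in Theorem~\ref{thm:exp} are exponentially larger than $\delta$. The next theorem shows that any such example needs this.

\begin{theorem}[Bound for Arbitrary Data]\label{thm:upper}
Run FMS on any data set, from any $L_0$, with a fixed scalar $\delta$. For every $\eps>0$, all but at most $32F(L_0)/(\eps^2\delta)$ iterates are $\eps$-stationary or satisfy $F(L_k)<N\delta/(2\eps)$.
\end{theorem}

Conversely, a power of $F(L_0)/\delta$ is needed even in fixed dimension.

\begin{theorem}[Lower Bound in Dimension Four]\label{thm:four}
Let $T$ be a sufficiently large power of two. All conclusions of Theorem~\ref{thm:exp} hold with $D=4$, $d=3$, $N=3T+O(1)$ and $B=T^{O(1)}$.
\end{theorem}

With $\delta=1$, the stall in Theorem~\ref{thm:four} lasts at least $(F(L_0)/\delta)^c$ iterations for an absolute $c>0$. By (ii), none of these iterates is even $\frac12$-stationary. The two theorems are proved in \S\ref{sec:descent} and \S\ref{sec:osc2}, respectively.

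\subsection{A Guarantee for Pointwise Regularization}\label{sec:pos}

\begin{theorem}[Few Iterations on Every Data Set]\label{thm:fix}
On every data set, Algorithm~\ref{alg} stops after $O((d\eps^{-3}+\log\log N)\log N)$ weighted PCA computations. Its output $L$ is $\eps$-stationary, and $F(L)\le(1+\eps/2)F(\Lpca)$. If also $\eps\le0.1$, $\cP>0$, $\cW\le\cP/100$ and $F(\Lpca)\le0.6\,\cP$, then
\[
\sin\theta(L,L^*)\le2\eps\cW/\cP.
\]
\end{theorem}

The proof is in \S\ref{sec:fixproof}. The data sets of Theorems~\ref{thm:exp} and~\ref{thm:four} satisfy the last conditions. On the first, constant accuracy takes $O(D\log D)$ iterations instead of $2^{\Omega(D)}$. On the second, it takes $O(\log N\log\log N)$ iterations instead of $\Omega(N)$.

\section{Proof of Theorems}\label{sec:proof}

In \S\ref{sec:embed} we reduce both lower bounds to the construction of an oscillator. The two oscillators are built in \S\ref{sec:osc1} and \S\ref{sec:osc2}. The upper bounds follow in \S\ref{sec:descent} and \S\ref{sec:fixproof}.

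\subsection{From an Oscillator to a Stalled Subspace}\label{sec:embed}

Consider finitely many triples $(c_i,\ell_i,z_i)\in\reals\times\reals^J\times\reals$, and put $\varphi_i(\xi)=c_i-\langle\ell_i,\xi\rangle$. For a sequence $\xi(0),\dots,\xi(k_1)$ in $\reals^J$, let
\[
g_i(k)=\frac{\varphi_i(\xi(k+1))}{|\varphi_i(\xi(k))|}.
\]
We call the sequence a \emph{$\gamma$-orbit} if $\|\xi(0)\|\le\gamma$ and, for all $k<k_1$, these ratios are defined and $\|\sum_ig_i(k)\ell_i\|\le\gamma$. For $\gamma=0$, the last condition is the normal equation of unregularized IRLS for $\sum_i|\varphi_i|$.

\begin{definition}
Let $0<\gamma\le1/T$ and $\chi\in[\gamma,1]$. The triples form a \emph{$(T,\gamma)$-oscillator} with amplitude $\chi$ if the following conditions hold.
\begin{enumerate}
\item[(O1)] $\sum_i(|c_i|+\|\ell_i\|+|z_i|)\le3$ and $\sum_i\ell_i\ell_i^T\succeq\gamma I$.
\item[(O2)] Every $\gamma$-orbit with $0\le k_1\le T$ satisfies $\|\xi(k)\|_\infty\le3$ and $|\varphi_i(\xi(k))|\ge\gamma$ for all $i$ and all $k\le k_1$. It also satisfies
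\[
\Big|\sum_ig_i(k)z_i-(-1)^k\chi\Big|\le\frac{2\chi}{T}\qquad\text{for all }k<k_1.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:embed}
Suppose that a $(T,\gamma)$-oscillator consists of $N_0$ triples, and that these triples and $\chi$ are rational with common denominator $Q$. Put
\[
d=J+2,\qquad b=100\lceil\sqrt d\,\rceil,\qquad m=64b^2,
\]
and assume that $T\ge64m^2$. Then all conclusions of Theorem~\ref{thm:exp} hold with $D=d+1$, $N=N_0+m+3$ and $B=Q^2\gamma^{-O(1)}$.
\end{proposition}

We prove the proposition in three steps. The construction has a parameter $h$, which is a small power of two. In this subsection, $O_*(E)$ denotes a quantity of norm at most $\gamma^{-C}E$, where $C$ is an absolute constant that does not depend on the choice of $h$. Note that $d$, $m$ and $T$ are at most $1/\gamma$. Also $N_0\le3/\gamma$, since (O2) gives $|c_i|\ge\gamma$. Every smallness requirement on $h$ below can thus be met with $h=\gamma^{O(1)}$.

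\subsubsection{The Data Set}

We first find $m$ vectors $a=(1,v)$, with $v\in\{\pm1\}^{d-1}$, such that
\begin{equation}\label{eq:bulk}
\sum a=me_1,\qquad \sum|\langle a,u\rangle|\ge\frac m4\|u\|\ \ \text{for all }u,\qquad \sum aa^T\succeq\frac m{16}I.
\end{equation}
Draw $m/2$ independent uniform sign vectors in $\reals^d$. Khintchine's inequality gives $\mathbb E|\langle a,u\rangle|\ge1/\sqrt2$ for unit vectors $u$~\cite{Szarek}. By symmetrization and contraction~\cite[Chapters 4 and 6]{LT}, the expected supremum over such $u$ of $\sum(\mathbb E|\langle a,u\rangle|-|\langle a,u\rangle|)$ is at most $2\,\mathbb E\|\sum a\|\le\sqrt{2md}$. Since $m/(2\sqrt2)-\sqrt{2md}\ge m/4$, some outcome has the second property. Change signs so that every first coordinate is $1$, and add $(1,-v)$ for each $(1,v)$. This gives the first property. The third follows from the second by the Cauchy--Schwarz inequality.

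Let $A=m-8b$ and $\kappa=\chi/A$. We write points as $(y;a)$, with $a\in\reals\times\reals^J\times\reals$. The data set consists of
\begin{itemize}
\item the $m$ \emph{bulk points} $(\frac18;a)$, with $a$ as in~\eqref{eq:bulk};
\item the $N_0$ \emph{oscillator points} $(hc_i;\,8hc_i,\,\ell_i,\,z_i)$;
\item the two \emph{pins} $(0;\,1,\,0,\,\pm\kappa)$;
\item the \emph{biasing point} $(b;a^\circ)$, where $a^\circ=-b^{-1}\sum y_ia_i$ and the sum is over all the other points.
\end{itemize}
By~\eqref{eq:bulk}, $a^\circ=-8be_1+O_*(h)$.

Let $L(\beta)=\{(y;a):y=\langle a,\beta\rangle\}$, $\beta^*=e_1/8$ and $L^*=L(\beta^*)$. The bulk and oscillator points lie on $L^*$, and the other three points do not. The map $a\mapsto(\langle a,\beta^*\rangle;a)$ has all singular values at least $1$, so~\eqref{eq:bulk} gives $\cP\ge m/4=16b^2$. We also have $\cW\le9b$ and $\sum_i\|x_i\|\le2m\sqrt d$.

By the choice of $a^\circ$, the sum $\sum_iy_ia_i$ over the whole data set vanishes. The least squares solution is therefore $0$. Moreover,
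\[
\sum_iy_i^2=\frac m{32}+O_*(h)<\frac m{16},
\]
so $\Lpca=L(0)$ by~\eqref{eq:bulk}. Its energy is $m/8+b+O_*(h)\le0.6\,\cP$. This proves (i) and gives the angle in (ii).

The regression objective at $\beta^*$ is $2b+\frac14+O_*(h)\le3b$, and hence also $F(L^*)\le3b$. At any $\beta$, the objective is larger by at least $(m/4-9b)\|\beta-\beta^*\|$, so $\beta^*$ is the unique minimizer. If $\|\beta\|=O_*(h)$, then the bulk alone contributes at least $m/9\ge200\sqrt d\cdot3b$ to both the objective and $F(L(\beta))$. It therefore suffices to show that the first $T$ iterates have $\|\beta\|=O_*(h)$.

\subsubsection{One Iteration}

Set
\[
\rho=\kappa h^2,\qquad R=\frac{\rho}{4m},\qquad \bar\delta=\frac R4.
\]
For now, assume that $\delta^{(k)}\le\bar\delta$ and that each perturbation changes $\beta$ by at most $\bar\delta$. Write $\beta=(s,h\xi,ht)$. The residuals of the pins are $f_\pm=-(s\pm\kappa ht)$. We call the pin with sign $(-1)^k$ \emph{active} at step $k$. For both algorithms, we prove the following statement by induction on $k\le T$:
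\begin{quote}
$(H_k)$\quad The sequence $\xi(0),\dots,\xi(k)$ is a $\gamma$-orbit. At step $k$, the active pin has $|f|\le R$ and the other pin has $|f|\le\rho$.
\end{quote}
The statement $(H_0)$ follows from $\|\beta_0\|\le\bar\delta$. Assume $(H_k)$ and write $\beta=\beta_k$. Then $|s|\le\rho\le h$ and $|t|\le h$, and (O2) gives $\|\beta\|=O_*(h)$.

Let $k<T$. Up to a common factor, both algorithms use the weights $1/r_i$, where $r_i=\max(|f_i(\beta)|,\delta')$ and $0<\delta'\le2\bar\delta$. Indeed, $\delta'=\delta^{(k)}$ for regression, and $\delta'=\delta^{(k)}\sqrt{1+\|\beta\|^2}$ for FMS. The bulk and biasing points have $r_i=f_i(\beta)=y_i+O_*(h)$. An oscillator point has
\begin{equation}\label{eq:oscres}
f_i(\beta)=h\big(\varphi_i(\xi)-8c_is-z_it\big),
\end{equation}
so $r_i=|f_i(\beta)|\ge h\gamma/2$ by (O2). The active pin has $r\le R$, and the other pin has $r\le\rho$.

We claim that the next iterate, before perturbation, is described by a vector $\beta'=(s',h\xi',ht')$ with
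\begin{equation}\label{eq:normal}
\sum_i\frac{f_i(\beta')}{r_i}\,a_i+\mu\beta'=0,\qquad 0\le\mu<\frac m4.
\end{equation}
For regression, this is the normal equation with $\mu=0$. For FMS, consider the matrix $\sum_ix_ix_i^T/r_i$. Its first diagonal entry is $m/8+b+O_*(h)<m/4$. Its lower right $d\times d$ block is at least $(m/4)I$, by~\eqref{eq:bulk} and because $r_i\le1/4$ in the bulk. Its smallest eigenvalue $\mu$ is therefore less than $m/4$, and it is simple by interlacing. The corresponding eigenvector has a nonzero first coordinate, so we may write it as $(1;-\beta')$. The next iterate is $L(\beta')$, and the last $d$ rows of the eigenvalue equation are~\eqref{eq:normal}.

Define the loads $p_\pm=-f_\pm(\beta')/r_\pm$, and let
\[
Z=1+\max(\|\xi'\|,|p_+|,|p_-|).
\]
Then $|f_\pm(\beta')|\le\rho Z$. Hence $|s'|\le hZ$, $|t'|\le hZ$ and $\|\beta'\|=O_*(hZ)$. For the bulk and biasing points, $f_i(\beta')/r_i=1+O_*(hZ)$. Together they contribute $Ae_1+O_*(hZ)$ to~\eqref{eq:normal}. For the oscillator points,~\eqref{eq:oscres} gives
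\[
\frac{f_i(\beta')}{r_i}=g_i+O_*(hZ),\qquad\text{where }g_i=\frac{\varphi_i(\xi')}{|\varphi_i(\xi)|}=O_*(Z).
\]
The three blocks of~\eqref{eq:normal} now read
\begin{align}
p_++p_-&=A+O_*(hZ),\label{eq:b1}\\
\textstyle\sum_ig_i\ell_i&=O_*(hZ),\label{eq:b2}\\
\kappa(p_+-p_-)&=\textstyle\sum_ig_iz_i+O_*(hZ).\label{eq:b3}
\end{align}
The left side of~\eqref{eq:b2} is affine in $\xi'$. Its constant term is $O_*(1)$. Its linear part is $-\sum_i\ell_i\ell_i^T/|\varphi_i(\xi)|$, whose inverse is $O_*(1)$ by (O1). Thus $\|\xi'\|=O_*(1+hZ)$. Since $1/\kappa=O_*(1)$, equations~\eqref{eq:b1} and~\eqref{eq:b3} give the same bound for $p_\pm$. So $Z=O_*(1+hZ)$, and for small $h$ we obtain $Z=O_*(1)$. All three error terms are therefore $O_*(h)$.

\subsubsection{Conclusion of Proposition~\ref{prop:embed}}

By~\eqref{eq:b2}, appending $\xi'$ to $\xi(0),\dots,\xi(k)$ gives a $\gamma$-orbit. So does appending the perturbed vector $\xi(k+1)$, which differs from $\xi'$ by at most $\bar\delta/h\le h$. Apply (O2) to the first of these orbits, and recall that $\chi/\kappa=A$. By~\eqref{eq:b1} and~\eqref{eq:b3},
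\[
|p_{\mathrm{active}}-A|\le\frac{2m}T,\qquad |p_{\mathrm{other}}|\le\frac{2m}T\le\frac1{32m}.
\]
The perturbation changes the residual of a pin by at most $2\bar\delta=R/2$. At step $k+1$, the pin that was active thus has $|f|\le2mR+R/2\le\rho$. The other pin, which now becomes active, has $|f|\le\rho/(32m)+R/2\le R$. This proves $(H_{k+1})$.

Consequently, $\|\beta_k\|=O_*(h)\le1/T$ for all $k\le T$. The same bound holds for $\theta(L(\beta_k),L(0))=\arctan\|\beta_k\|$. In this range, a rotation by at most $\bar\delta/2$ changes $\beta$ by at most $\bar\delta$.

Finally, $\bar\delta=\gamma^{O(1)}$, and the data have a common denominator of size $Q^2\gamma^{-O(1)}$. Scaling the data and $\delta^{(k)}$ by the same factor does not change the iterates. We scale by the least multiple of the common denominator that exceeds $1/\bar\delta$, which makes every $\delta^{(k)}\le1$ admissible. We then choose $B\ge2/\bar\delta$ so that it bounds all coordinates. \qed

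\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:osc1}

We first find difference equations that double a frequency, and then realize them by IRLS. Throughout,
\[
T=2^n,\qquad J=2n+3,\qquad M=2J+2,\qquad \zeta=T^{-M}.
\]
Coordinates are indexed from $0$ in this subsection, and $\Delta u(k)=u(k+1)-u(k)$.

\subsubsection{Frequency Doubling}

\begin{lemma}\label{lem:double}
For large $n$, there are constants $v_0,\dots,v_J$ and polynomials $q_0=0,q_1,\dots,q_J$ with the following properties. The constants and coefficients are multiples of $T^{-2M}$ and are bounded by $5$. We have $\deg q_1<M$, $\deg q_j\le1$ for $j\ge2$, and $|q_j|\le17$ on $[-3,3]$.

Let $k_1\le T$. Suppose that $\xi(0),\dots,\xi(k_1)\in\reals^J$ satisfy $\|\xi(0)\|_\infty\le\zeta$ and
\begin{equation}\label{eq:chain}
\big|\Delta\xi_j-q_j(\xi_{j-1})\Delta\xi_{j-1}-v_j\big|\le\zeta\qquad(0\le j<J)
\end{equation}
at every time $k<k_1$. Then $\|\xi(k)\|_\infty\le3$ for $k\le k_1$, and at every time $k<k_1$,
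\begin{equation}\label{eq:out}
\big|q_J(\xi_{J-1})\Delta\xi_{J-1}+v_J-(-1)^k\big|\le1/T.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le j\le J$, let
\[
\omega_j=2^{j-J}\pi,\qquad C_j(k)=\cos\Big(\omega_j\Big(k+\frac{J-j}4\Big)\Big).
\]
Then $C_J(k)=(-1)^k$ and $\omega_1\le T^{-2}$. Fix $j\ge2$. Write $\omega=\omega_{j-1}$, and let $\phi$ be the argument of the cosine in $C_{j-1}(k)$. Then $C_j(k)=\cos(2\phi-\omega/2)$, and
\begin{align*}
C_{j-1}\Delta C_{j-1}&=-\sin(\omega/2)\sin(2\phi+\omega/2)-\sin^2(\omega/2),\\
\Delta C_j&=-2\sin(\omega)\sin(2\phi+\omega/2).
\end{align*}
This gives the exact identity
\begin{equation}\label{eq:identity}
\Delta C_j=4\cos(\omega/2)\big(C_{j-1}\Delta C_{j-1}+\sin^2(\omega/2)\big).
\end{equation}

Our reference solution is $u_0(k)=k/T$ and $u_j(k)=C_j(k)-C_j(0)$ for $1\le j<J$. Let $v_0=1/T$ and $v_1=0$. For $j\ge2$, let
\[
q_j(x)=4\cos(\omega_{j-1}/2)\,(x+C_{j-1}(0)),\qquad
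v_j=4\cos(\omega_{j-1}/2)\sin^2(\omega_{j-1}/2),
\]
except that both expressions are multiplied by $-\frac12$ when $j=J$. By~\eqref{eq:identity}, the reference solution satisfies~\eqref{eq:chain} for $j\ne1$, and also~\eqref{eq:out}, with zero error.

For $j=1$, we have $\Delta u_1=\psi(u_0)\Delta u_0$, where $\psi(x)=T(C_1(Tx+1)-C_1(Tx))$. The derivatives of $\psi$ satisfy $|\psi^{(l)}|\le(T\omega_1)^{l+1}\le T^{-l-1}$. Let $q_1$ be its Taylor polynomial of degree $M-1$ at $0$. The error on $[0,1]$ is at most $T^{-M-1}$.

Now round all constants and coefficients to multiples of $T^{-2M}$. For large $n$, the reference solution satisfies~\eqref{eq:chain} and~\eqref{eq:out} with errors at most $\zeta$ for all $k<T$. On $[-3,3]$ we have $|q_j|\le17$ and $|q_j'|\le5$.

Let $E_j=\max_{k\le k_1}|\xi_j(k)-u_j(k)|$. Then $E_0\le(T+1)\zeta$. Note that $|u_j|\le2$ and $|\Delta u_j|\le2$. If $E_{j-1}\le1$, it follows that
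\[
\big|q_j(\xi_{j-1})\Delta\xi_{j-1}-q_j(u_{j-1})\Delta u_{j-1}\big|\le(17\cdot2+5\cdot2)E_{j-1}=44E_{j-1}.
\]
Summing over time gives $E_j\le\zeta+T(2\zeta+44E_{j-1})$. By induction, $E_j\le T^{2j+2}\zeta\le T^{-2}$ for all $j<J$. Thus $\|\xi(k)\|_\infty\le3$, and the left side of~\eqref{eq:out} is at most $\zeta+44T^{-2}\le1/T$. \qed
\end{proof}

\subsubsection{Realization by IRLS}

Let $\eta$ be a small power of two. From here to the end of the subsection, $O_*(E)$ denotes a quantity of norm at most $2^{Cn^2}E$, where the absolute constant $C$ does not depend on $\eta$. Put $M_0=0$, $M_1=M$ and $M_j=2$ for $2\le j\le J$. Define the scales
\[
\alpha_j=\eta^{M_j+1},\qquad w_0=1,\qquad w_{j+1}=\eta\,\alpha_j^2w_j\qquad(0\le j\le J).
\]
For $j\ge1$ we have $\deg q_j<M_j$, so there is a partial fraction expansion
\begin{equation}\label{eq:pf}
\frac{q_j(x)}{\prod_{l=1}^{M_j}(1-l\eta x)}=\sum_{l=1}^{M_j}\frac{\mu_{jl}}{1-l\eta x},
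\qquad
\mu_{jl}=\frac{q_j(1/(l\eta))}{\prod_{l'\ne l}(1-l'/l)}.
\end{equation}
Here $\mu_{jl}=O_*(\eta^{1-M_j})$. Let
\[
\nu_{jl}=-\frac{2\alpha_j^2\mu_{jl}}{l\eta}=O_*(\eta\alpha_j).
\]
For $0\le j\le J$, \emph{level $j$} consists of the following $M_j+2$ vectors in $\reals^{J+1}$:
\begin{equation}\label{eq:level}
l\eta\,e_{j-1}+\nu_{jl}e_j\ \ (1\le l\le M_j),\qquad
-\alpha_je_j,\qquad
\Big(\alpha_j+2\alpha_j^2v_j-\sum_l\nu_{jl}\Big)e_j.
\end{equation}
Their $j$th coordinates sum to $2\alpha_j^2v_j$. Each vector $a$ of level $j$ gives the triple $(c,\ell,z)=w_j(1,a)$, so that $z$ is $w_j$ times the last coordinate of $a$.

We claim that, for a suitable $\eta=2^{-O(n^2)}$, these triples form a $(T,\gamma)$-oscillator with
\[
\gamma=w_{J+1}^2,\qquad\chi=2\alpha_J^2w_J.
\]
The sum in (O1) is $2+O_*(\eta)$. The vectors $-\alpha_je_j$ give the matrix inequality in (O1).

We prove (O2) by induction on $k_1$. For $k_1=0$ we have $\|\xi(0)\|\le\gamma\le\zeta$. Whenever $\|\xi\|_\infty\le3$, a residual of level $j$ equals $w_j(1+O_*(\eta))$, so it is positive and exceeds $\gamma$.

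Now consider a $\gamma$-orbit and a time $k<k_1$. By the induction hypothesis, $\|\xi(k)\|_\infty\le3$. Write $\xi=\xi(k)$ and $\Delta=\Delta\xi(k)$, and extend both vectors by $\xi_J=\Delta_J=0$. The ratio that belongs to a vector $a$ is
\[
g=1-\frac{\langle a,\Delta\rangle}{1-\langle a,\xi\rangle}.
\]
We evaluate the sum of $a_j\langle a,\Delta\rangle/(1-\langle a,\xi\rangle)$ over level $j$, where $a_j$ is the $j$th coordinate of $a$. The last two vectors in~\eqref{eq:level} contribute $2\alpha_j^2(1+O_*(\eta))\Delta_j$. By~\eqref{eq:pf}, the others contribute
\begin{align*}
\sum_l\frac{\nu_{jl}(l\eta\Delta_{j-1}+\nu_{jl}\Delta_j)}{1-l\eta\xi_{j-1}-\nu_{jl}\xi_j}
&=-2\alpha_j^2\sum_l\frac{\mu_{jl}\Delta_{j-1}}{1-l\eta\xi_{j-1}}+O_*(\eta^2\alpha_j^2\|\Delta\|)\\
&=-2\alpha_j^2\big(q_j(\xi_{j-1})\Delta_{j-1}+O_*(\eta\|\Delta\|)\big).
\end{align*}
The only other level that involves coordinate $j$ is level $j+1$, if $j<J$. It contributes $O_*(w_{j+1}(1+\|\Delta\|))$ to the vector $\sum_ig_i(k)(\ell_i,z_i)$. The $j$th coordinate of this vector is therefore
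\begin{equation}\label{eq:force}
2\alpha_j^2w_j\Big(v_j+q_j(\xi_{j-1})\Delta_{j-1}-\Delta_j+O_*\big(\eta(1+\|\Delta\|)\big)\Big).
\end{equation}
For $j<J$, the orbit condition bounds~\eqref{eq:force} in absolute value by $\gamma\le\eta\alpha_j^2w_j$. Hence
\[
\Delta_j=q_j(\xi_{j-1})\Delta_{j-1}+v_j+O_*\big(\eta(1+\|\Delta\|)\big)\qquad(0\le j<J).
\]
Since $|q_j|\le17$ and $17^J=O_*(1)$, forward substitution gives $\|\Delta\|=O_*(1+\eta\|\Delta\|)$. For small $\eta$, this means that $\|\Delta\|=O_*(1)$.

The error terms in the last display, and inside the parentheses in~\eqref{eq:force}, are thus $O_*(\eta)$. Choose $\eta=2^{-O(n^2)}$ so that they are at most $\zeta$. Then~\eqref{eq:chain} holds for all $k<k_1$, and Lemma~\ref{lem:double} gives $\|\xi(k_1)\|_\infty\le3$. Combining~\eqref{eq:out} with~\eqref{eq:force} for $j=J$ gives the last inequality in (O2). This proves the claim.

\subsubsection{Conclusion of Theorem~\ref{thm:exp}}

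The number of triples is $\sum_j(M_j+2)=O(n)$. For the same reason, $\gamma=\eta^{O(n)}=2^{-O(n^3)}$. By~\eqref{eq:pf}, the product of $(M!)^2$ and a power of two of size $2^{O(n^3)}$ is a common denominator. In Proposition~\ref{prop:embed} we have $m=O(n)$, so $T\ge64m^2$ for large $n$. The proposition gives the theorem, with $D=J+3=2n+6$. \qed

\subsection{Proof of Theorem~\ref{thm:four}}\label{sec:osc2}

We build an oscillator with $J=1$, in which one residual changes sign at each step. Let $\alpha=T^{-6}$, $w=\chi=T^{-20}$ and $\gamma=T^{-22}$. The triples are
\[
(1,\,\alpha+2\alpha^2/T,\,0),\qquad(1,\,-\alpha,\,0),\qquad w\,(1,0,1),
\]
together with
\begin{equation}\label{eq:ticks}
w\,\Big(\frac{l+1/2}T,\ 1,\ (-1)^l\Big),\qquad -T\le l\le2T-1.
\end{equation}
Condition (O1) holds for large $T$.

We show by induction that every $\gamma$-orbit satisfies $|\xi(k)-k/T|\le T^{-4}$. If this holds at time $k$, then all residuals have absolute value at least $w/(4T)\ge\gamma$. The first two triples contribute
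\[
2\alpha^2\big(1/T-(1+O(\alpha))\Delta\xi\big)
\]to $\sum_ig_i(k)\ell_i$, and the others contribute $O(wT^2(1+|\Delta\xi|))$. The orbit condition thus gives $\Delta\xi=1/T+O(T^{-6})$. Summing at most $T$ such errors closes the induction.

For the $l$th triple in~\eqref{eq:ticks}, put $u_l=l+\frac12-k$. Its ratio at time $k$ is
\[
g=\sign(u_l)-\frac1{|u_l|}+O(T^{-3}).
\]
Since $T$ is even, $\sum_l(-1)^l\sign(u_l)=(-1)^k-1$. In the sum $\sum_l(-1)^l/|u_l|$, the terms $l$ and $2k-1-l$ cancel. The unpaired terms alternate in sign and are monotone in size, with $|u_l|\ge T$. Their sum is therefore at most $1/T$ in absolute value. The triple $w(1,0,1)$ has $g=1$. Altogether,
\[
\Big|\sum_ig_i(k)z_i-(-1)^kw\Big|\le w\big(T^{-1}+O(T^{-2})\big)\le\frac{2w}T.
\]
This proves (O2). Now apply Proposition~\ref{prop:embed}, in which $m$ is an absolute constant and $Q=T^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:descent}

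Both upper bounds rest on the following lemma.

\begin{lemma}\label{lem:descent}
Suppose that $L$ is not $\eps$-stationary and that $\sum_i\delta_i\le2\eps F(L)$. Suppose also that $\dist(x_i,L')\le\Gamma\delta_i$ for all $i$ and all $L'$ with $F(L')\le F(L)$. Then
\[
F_\delta(\Phi_\delta(L))\le F_\delta(L)-\frac{\eps^2F(L)}{32\,\Gamma}.
\]
\end{lemma}

\begin{proof}
Choose $L'$ with $F(L')<(c-\eps)F(L)$, where $c=\cos\theta(L,L')$. Then $c>0$, so $L'$ is the graph of a linear map $V:L\to L^\perp$. Let $L_t$ be the graph of $tV$. Let $u_i,u_i'\in L^\perp$ be the vectors with $x_i-u_i\in L$ and $x_i-u_i'\in L'$. The distance of $u_i'$ from $L'$ equals $\dist(x_i,L')$ and is at least $c\|u_i'\|$. Thus
\begin{equation}\label{eq:chart}
\begin{gathered}
\|u_i\|=\dist(x_i,L),\qquad \|u_i'\|\le\dist(x_i,L')/c,\\
\dist(x_i,L_t)\le\|(1-t)u_i+tu_i'\|.
\end{gathered}
\end{equation}
Put $r_i=\max(\|u_i\|,\delta_i)$. The subspace $\Phi_\delta(L)$ minimizes $\sum_i\dist^2(x_i,\cdot)/r_i$. Comparing it with $L_t$ and using~\eqref{eq:Fdelta}, we get
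\[
F_\delta(\Phi_\delta(L))-F_\delta(L)\le t\sum_i\frac{\langle u_i,u_i'-u_i\rangle}{r_i}+\frac{t^2}2\sum_i\frac{\|u_i'-u_i\|^2}{r_i}.
\]
Since $\|u_i\|^2/r_i\ge\|u_i\|-\delta_i/4$, the first sum is at most
\[
\frac{F(L')}c-F(L)+\frac14\sum_i\delta_i\le-\frac{\eps F(L)}{2c}.
\]
Furthermore, $\|u_i'-u_i\|\le2\Gamma r_i/c$ and $\sum_i\|u_i'-u_i\|\le2F(L)$. The second sum is thus at most $4\Gamma F(L)/c$. Take $t=\eps/(8\Gamma)$ and use $c\le1$. \qed
\end{proof}

For a scalar $\delta$, we may take $\Gamma=F(L)/\delta$. An iterate that is not $\eps$-stationary and has $F(L_k)\ge N\delta/(2\eps)$ is then followed by a decrease in $F_\delta$ of at least $\eps^2\delta/32$. By~\eqref{eq:sandwich}, the total decrease is at most $F(L_0)$. This proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:fix}}\label{sec:fixproof}

We first analyze the scores $\sigma_i$ computed at the start of a stage.

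\begin{lemma}\label{lem:lewis}
Let $\lambda>0$ be the energy of some $d$-subspace. The final scores of the stage satisfy $\sum_i\sigma_i\le6(d+3)$, and
\[
\dist(x_i,L)\le\sigma_i\,(F(L)+\lambda)\qquad\text{for all $i$ and all }L\in G(D,d).
\]
\end{lemma}

\begin{proof}
Write $M_\sigma=\sum_ix_ix_i^T/\sigma_i$. Then $x_i^T(M_\sigma+\lambda^2I)^{-1}x_i\le\sigma_i$. Brouwer's theorem therefore gives $\sigma^*\in[1/N,1]^N$ such that
\[
\sigma_i^*=\max\big(1/N,\,(x_i^TS_*^{-1}x_i)^{1/2}\big),\qquad S_*=M_{\sigma^*}+\lambda^2I.
\]
Let $\Pi$ be the projector onto $L^\perp$, and let $Y=\|\Pi S_*^{1/2}\|$. Then $\|\Pi x_i\|\le Y\sigma_i^*$, and hence
\[
\tr(\Pi M_{\sigma^*}\Pi)=\sum_i\frac{\|\Pi x_i\|^2}{\sigma_i^*}\le YF(L).
\]
It follows that $Y^2\le YF(L)+\lambda^2$, so $Y\le F(L)+\lambda$. This proves the distance bound for $\sigma^*$.

Now take $L$ with $F(L)=\lambda$. The last display shows that the eigenvalues of $M_{\sigma^*}$ after the $d$ largest sum to at most $2\lambda^2$. Consequently,
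\[
\sum_i\sigma_i^*\le1+\sum_i\frac{x_i^TS_*^{-1}x_i}{\sigma_i^*}=1+\tr(M_{\sigma^*}S_*^{-1})\le d+3.
\]

Suppose that $\sigma^*\le\sigma\le K\sigma^*$ entrywise. Then $M_\sigma\preceq M_{\sigma^*}$, so the eigenvalues discarded in $[M_\sigma]_d$ are at most $2\lambda^2$. The matrix $S=[M_\sigma]_d+\lambda^2I$ thus satisfies
\[
\frac{S_*}{3K}\preceq\frac{M_\sigma+\lambda^2I}3\preceq S\preceq S_*.
\]
The updated scores therefore lie between $\sigma^*$ and $\sqrt{3K}\,\sigma^*$. Initially we may take $K=N$. After $\lceil\log_2\log_2N\rceil$ rounds, we obtain $\sigma^*\le\sigma\le6\sigma^*$. \qed
\end{proof}

Within a stage, $\sum_i\delta_i=\eps\lambda$. By~\eqref{eq:sandwich} and monotonicity, every subspace tested in the while loop satisfies
\[
\lambda/2<F(L)\le F_\delta(L)\le(1+\eps/2)\lambda\le3\lambda/2.
\]
By Lemma~\ref{lem:lewis}, we may use Lemma~\ref{lem:descent} with $\Gamma=15(d+3)/\eps$. If $L$ is not $\eps$-stationary, then $F_\delta$ decreases by at least $\eps^3\lambda/(960(d+3))$, and the algorithm does not stop. The output is thus $\eps$-stationary. Its energy is at most $(1+\eps/2)F(\Lpca)$, because $\lambda\le F(\Lpca)$ in every stage.

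The stopping test limits each stage to $O(d\eps^{-3})$ iterations of the while loop. The Cauchy--Schwarz inequality and the optimality of PCA for squared distances give $F(\Lpca)\le\sqrt N\min_LF(L)$. Since $\lambda$ at least halves between stages, there are at most $1+\frac12\log_2N$ stages. This proves the iteration bound.

Under the additional assumptions, let $\theta=\theta(L,L^*)$ for the output $L$. By~\eqref{eq:sharp}, $\sin\theta\le0.63$, and so $\cos\theta-\eps\ge0.67$. Using~\eqref{eq:stat} with $L'=L^*$, and then~\eqref{eq:sharp}, we get
\[
F(L^*)\ge(\cos\theta-\eps)\big(F(L^*)+0.99\,\cP\sin\theta\big).
\]
Since $F(L^*)\le\cW$ and $1-\cos\theta\le\sin\theta$, this gives $0.66\,\cP\sin\theta\le(\sin\theta+\eps)\cW$. Hence $\sin\theta\le2\eps\cW/\cP$. \qed

\section{Conclusions}\label{sec:conc}

A benign energy, cheap iterations and a good initialization do not make FMS fast in the worst case. Three outliers can delay it for exponentially many iterations, and convexity does not protect IRLS from the same effect. The delay is made possible by a uniformly tiny regularization parameter. Dividing a fixed regularization budget among the points removes it on every data set, at the same cost per iteration.

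Our examples are finely tuned. Those of Theorem~\ref{thm:exp} need a polynomial number of bits of precision, so they do not predict the behavior of a double precision implementation on typical data. We leave open whether a small random perturbation of the data makes the iteration count polynomial in $N$, $D$ and $\log(1/\delta)$. We also do not determine the exact exponent of $1/\delta$ between Theorems~\ref{thm:upper} and~\ref{thm:four}, or the worst case for powers $p\ne1$.

\begin{thebibliography}{99}
\bibitem{ABH} A. Aravkin, J. V. Burke, D. He, IRLS for sparse recovery revisited: examples of failure and a remedy, preprint, 2019.
\bibitem{Beck} A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, SIAM J. Optim. 25 (2015).
\bibitem{CW} K. L. Clarkson, D. P. Woodruff, Input sparsity and hardness for robust subspace approximation, FOCS, 2015.
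\bibitem{CMM} M. B. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, SODA, 2017.
\bibitem{CP} M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, STOC, 2015.
\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier, C. S. G\"unt\"urk, Iteratively reweighted least squares minimization for sparse recovery, Comm. Pure Appl. Math. 63 (2010).
\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, A. Singh, Gradient descent can take exponential time to escape saddle points, NeurIPS, 2017.
\bibitem{EV} A. Ene, A. Vladu, Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, ICML, 2019.
\bibitem{JLS} A. Jambulapati, Y. P. Liu, A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, STOC, 2022.
\bibitem{KM} V. Klee, G. J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 1972.
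\bibitem{Kuhn} H. W. Kuhn, A note on Fermat's problem, Math. Program. 4 (1973).
\bibitem{KMS} C. K\"ummerle, C. Mayrink Verdun, D. St\"oger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, NeurIPS, 2021.
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{LLMZ} G. Lerman, K. Li, T. Maunu, T. Zhang, Global convergence of iteratively reweighted least squares for robust subspace recovery, arXiv:2506.20533.
\bibitem{LM} G. Lerman, T. Maunu, Fast, robust and non-convex subspace recovery, Inf. Inference 7 (2018); arXiv:1406.6145.
\bibitem{LMTZ} G. Lerman, M. B. McCoy, J. A. Tropp, T. Zhang, Robust computation of linear models by convex relaxation, Found. Comput. Math. 15 (2015).
\bibitem{Lewis} D. R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978).
\bibitem{MZL} T. Maunu, T. Zhang, G. Lerman, A well-tempered landscape for non-convex robust subspace recovery, J. Mach. Learn. Res. 20 (2019).
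\bibitem{NNSS} S. Neumayer, M. Nimmer, S. Setzer, G. Steidl, On the rotational invariant $L_1$-norm PCA, arXiv:1902.03840.
\bibitem{PKV} L. Peng, C. K\"ummerle, R. Vidal, Global linear and local superlinear convergence of IRLS for non-smooth robust regression, NeurIPS, 2022.
\bibitem{Schlossmacher} E. J. Schlossmacher, An iterative technique for absolute deviations curve fitting, J. Amer. Statist. Assoc. 68 (1973).
\bibitem{SW} H. Sp\"ath, G. A. Watson, On orthogonal linear $\ell_1$ approximation, Numer. Math. 51 (1987).
\bibitem{SV} D. Straszak, N. K. Vishnoi, Iteratively reweighted least squares and slime mold dynamics: connection and convergence, Math. Program. 194 (2022).
\bibitem{Szarek} S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976).
\bibitem{VX} K. Varadarajan, X. Xiao, On the sensitivity of shape fitting problems, FSTTCS, 2012.
\bibitem{Vattani} A. Vattani, $k$-means requires exponentially many iterations even in the plane, Discrete Comput. Geom. 45 (2011).
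\bibitem{Weiszfeld} E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum, T\^ohoku Math. J. 43 (1937).
\bibitem{WY} D. P. Woodruff, T. Yasuda, Root ridge leverage score sampling for $\ell_p$ subspace approximation, preprint, 2024.
\end{thebibliography}
\end{document}
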